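\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\KL}{\mathrm{KL}}

\title{Catalyst Acceleration in Parallel Time:\\
The Optimal Depth of Gradient Descent on Weakly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that gradient descent can be accelerated without changing its iterates, provided that gradients are evaluated in parallel. On an $L$-smooth, $\rho$-weakly convex function, the first $K$ iterates with stepsize $1/L$ can be computed to relative accuracy $\eps$ in $O(K\sqrt{\rho/L}+\sqrt{K\log(K/\eps)})$ rounds of gradient evaluations. The bound is dimension-free, and it holds even if the function changes arbitrarily at every step. It therefore covers stochastic and proximal gradient methods, and a version for small stepsizes accelerates Langevin sampling. We prove a matching lower bound for randomized parallel algorithms at inverse-polynomial or higher accuracy. We also prove that parallelism is necessary: for any fixed $\rho>0$, an algorithm that obtains on every function even $1\%$ of the decrease achieved by $K$ gradient steps must evaluate $K-O(\log K)$ gradients.
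\end{abstract}

\section{Introduction}
Many first-order methods for smooth or composite objectives are built on the recursion
\begin{equation}\label{eq:rec}
x_{k+1}=x_k-\eta\nabla f_k(x_k),\qquad k=0,\dots,K-1 .
\end{equation}
The functions $f_k\colon\R^p\to\R$ have $L$-Lipschitz gradients and are $\rho$-weakly convex, with $0\le\rho\le L$, and the stepsize satisfies $0<\eta\le 1/L$. Equal functions give gradient descent. Other choices give stochastic gradient descent, proximal methods, successive projections, and Langevin Monte Carlo (see Section~\ref{sec:app}).

Paquette, Lin, Drusvyatskiy, Mairal and Harchaoui~\cite{4wd} sought a generic scheme that does no worse than gradient descent on nonconvex problems and speeds up by itself on convex ones. Their 4WD-Catalyst achieves this in the sense of worst-case bounds. On a given nonconvex function, however, accelerated iterates leave the path of gradient descent and may end at a much poorer stationary point. This leaves two questions.
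\begin{enumerate}
\item Can one method be faster than gradient descent on \emph{each} weakly convex function, while reaching the same point, or at least a point that is as good?
\item If so, by how much, and must the method know how convex the function is?
\end{enumerate}

Our main result is a generic scheme, called \emph{PT-Catalyst} (for parallel in time), that applies Nesterov's extrapolation to the whole trajectory of~\eqref{eq:rec} at once. For $\eta=1/L$, it computes all $K$ iterates to relative accuracy $\eps$ in
\[
O\Big(K\sqrt{\rho/L}+\sqrt{K\log(K/\eps)}\Big)
\]
rounds of parallel gradient evaluations. In the convex case, $K$ successive steps thus take about $\sqrt K$ rounds. In the nonconvex case, a speed-up of order $\sqrt{L/\rho}$ persists over arbitrarily long runs, even when nearby trajectories separate exponentially fast. This speed-up is the best possible. We also show that it is only available in parallel: over long runs, no algorithm that keeps up with gradient descent can save a fixed fraction of its gradient evaluations.

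\paragraph{Related work.}
Catalyst was introduced for convex problems in~\cite{catalyst}, and methods that treat convex and nonconvex problems uniformly go back to~\cite{GL}. For $\rho$-weakly convex functions with initial gap $\Delta$, the methods of~\cite{CDHS,KMM,LOZ} find an $\eps$-stationary point with leading cost $\tilde O(\sqrt{L\rho}\,\Delta/\eps^2)$, against $O(L\Delta/\eps^2)$ for gradient descent. Lower bounds for this class and for smoother classes appear in~\cite{ZG,Zhou}. These results compare the worst cases of two methods. We obtain the same factor $\sqrt{L/\rho}$, counted in rounds, on every individual function.

Momentum methods are also known to resemble gradient descent on a faster clock. In~\cite{SRBA}, Nesterov's method is interpreted as an integrator of the gradient flow with a large step, with an analysis for quadratics. In~\cite{KS}, methods with fixed momentum are shown to approach a rescaled gradient flow on bounded time intervals as the stepsize vanishes. Theorem~\ref{thm:values} shows that no sequential method can maintain such a speed-up on all weakly convex functions over long runs.

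\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}\hline
 & Weakly convex & Convex\\\hline
Direct evaluation, or Picard iteration & $K$ & $K$\\\hline
Basic PT-Catalyst & $O\big(K\sqrt{\rho/L}+\sqrt{Kh}\big)$ & $O\big(\sqrt{Kh}\big)$\\\hline
Lower bound (Theorem~\ref{thm:depth}) & $\Omega\big(K\sqrt{\rho/L}+\sqrt{Kh}\big)$ & $\Omega\big(\sqrt{Kh}\big)$\\\hline
\end{tabular}
\caption{Rounds needed to compute $K$ gradient steps of size $1/L$ to relative accuracy $\eps$, where $h=\lceil\ln(3K/\eps)\rceil\le K$. The lower bound is for $\eps\le(4K+2)^{-8}$.}
\end{table}

\paragraph{Organization of the paper.}
Section~\ref{sec:tools} fixes the notation and the oracle model. Section~\ref{sec:related} reviews time-parallel methods and summarizes our results. The basic algorithm and its adaptive version are given in Sections~\ref{sec:basic} and~\ref{sec:adapt}. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:app} treats specific methods. The main proofs are in the appendices.

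\section{Tools for parallel nonconvex optimization}\label{sec:tools}

\subsection{Weakly convex functions}
\begin{defn}[Curvature]
A differentiable function $f$ has \emph{curvature in $[a,b]$} if $f-\frac a2\norm{\cdot}^2$ and $\frac b2\norm{\cdot}^2-f$ are both convex.
\end{defn}
Our standing assumption is that each $f_k$ has curvature in $[-\rho,L]$. The map $x\mapsto x-\eta\nabla f_k(x)$ is then the gradient of a function with curvature in $[0,1+\eta\rho]$, so it is $(1+\eta\rho)$-Lipschitz. We use the following classical inequalities \cite[Theorem 2.1.5]{nesterov}.
\begin{lemma}\label{lem:smooth}
If $F$ has curvature in $[0,\ell]$, then for all $y,z$,
\[
\tfrac1{2\ell}\norm{\nabla F(z)-\nabla F(y)}^2\le F(z)-F(y)-\ip{\nabla F(y),z-y}\le\tfrac\ell2\norm{z-y}^2 .
\]
\end{lemma}

\subsection{Rounds and queries}
\begin{defn}[Parallel algorithm]
An \emph{$(N,P)$-algorithm} runs for $N$ rounds. In each round it submits at most $P$ queries $(k,y)$ and receives $f_k(y)$ and $\nabla f_k(y)$ for each of them. Its queries and its final output are measurable functions of a random seed and of the answers from earlier rounds.
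\end{defn}
We call $N$ the \emph{depth} and $P$ the number of processors. Throughout, $x_k$ denotes the exact iterates of~\eqref{eq:rec}, the accuracy satisfies $0<\eps\le1$, and
\begin{equation}\label{eq:H}
T:=\eta K,\qquad R:=\max_{k\le K}\norm{x_k-x_0},\qquad H:=\rho T+\ln(3K/\eps).
\end{equation}
Early errors in~\eqref{eq:rec} can grow by a factor $e^{\rho T}$, so $H$ measures the number of digits that have to be computed.

\section{Related work on time-parallel methods}\label{sec:related}

\subsection{Linear recursions}
If all the $f_k$ equal one convex quadratic, then $x_K$ is given by a matrix power. Chebyshev approximation computes it with $O(\sqrt{K\log(1/\eps)})$ products~\cite{SV}. Lubich~\cite{Lubich} accelerated iterations on whole trajectories of linear autonomous systems by using Chebyshev polynomials in the Laplace domain. This is the closest antecedent of our scheme. Both arguments rest on the spectral calculus of a fixed matrix.

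\subsection{Nonlinear recursions}
Picard iteration evaluates the gradients along a guessed trajectory and sums them to obtain the next guess. Its error after $N$ rounds is at most $R(LT)^N/N!$, so it takes $O(LT+\log(1/\eps))$ rounds. It underlies the parallel samplers of~\cite{SL,ACV,ZS}. The gain comes from small stepsizes, and disappears at $\eta=1/L$. Parareal and multigrid methods rely on a coarse solver; see the survey~\cite{Gander}. Newton's method on the trajectory~\cite{DEER,Gonzalez} uses Jacobians, which here means Hessians of the $f_k$. For minimization itself, parallel queries essentially do not improve the worst-case rates in high dimension~\cite{Nem,DG}.

\subsection{Our results}
We replace the term $LT$ in Picard's bound by $\sqrt{LTH}$, for arbitrary sequences of weakly convex functions (Theorem~\ref{thm:basic}). The algorithm is deterministic and uses only gradients. We are not aware of an earlier guarantee of $o(K)$ rounds in this generality at $\eta=1/L$. An adaptive version needs no knowledge of $\rho$ and works with a limited number of processors (Theorem~\ref{thm:adapt}). Theorems~\ref{thm:depth} and~\ref{thm:values} give the lower bounds.

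The upper bound combines two known ideas. An evolution equation can be viewed as a single monotone equation in a space of trajectories~\cite{Brezis}. Also, the gradient part of a monotone equation can be accelerated~\cite{CLO,CW}; we use the form of extrapolation in~\cite{AT}. One obstacle is that the explicit time difference in~\eqref{eq:rec} is not monotone. Its defect turns out to be covered by the left inequality of Lemma~\ref{lem:smooth} whenever $\eta\le1/L$.

\section{The Basic PT-Catalyst algorithm}\label{sec:basic}

\subsection{Basic PT-Catalyst: a meta algorithm}
Algorithm~\ref{alg:basic} keeps two guesses, $(u_k)$ and $(v_k)$, of the whole trajectory.

\paragraph{Convexification.}
As in~\cite{4wd}, we add $\frac\kappa2\norm\cdot^2$ to each $f_k$, with $\kappa\ge\rho$. We subtract the same quadratic from the linear part of the recursion, so the trajectory does not change:
\[
x_{k+1}=(1+\eta\kappa)x_k-\eta\big(\nabla f_k(x_k)+\kappa x_k\big).
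\]

\paragraph{Extrapolation and sweep.}
The convex part is evaluated at extrapolated points, for all $k$ simultaneously. The linear part is then solved exactly, with a proximal term that ties the new guess to the old one. This sweep makes no queries. It is a linear recurrence with scalar coefficients, so a parallel prefix computation~\cite{LF} performs it with $O(Kp)$ operations in arithmetic depth $O(\log K)$.

\begin{algorithm}[t]
\caption{Basic PT-Catalyst}\label{alg:basic}
\textbf{input:} $x_0$, parameters $\kappa\in[0,L]$ and $\alpha\in(0,\frac12]$, number of rounds $N$.\\
\textbf{initialization:} $u_k=v_k=x_0$ for $0\le k\le K$, and $\lambda=\alpha\eta(L+\kappa)/(1+\eta\kappa)$.\\
\textbf{repeat} $N$ times
\begin{enumerate}
\item For all $k<K$ in parallel, set $y_k=\alpha v_k+(1-\alpha)u_k$ and query $\nabla f_k(y_k)$.
\item Set $v_0^+=x_0$ and solve, for $k=0,\dots,K-1$,
\begin{equation}\label{eq:sweep}
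v^+_{k+1}+\lambda(v^+_{k+1}-v_{k+1})=v_k^+-\eta\nabla f_k(y_k)+\eta\kappa(v_k^+-y_k).
\end{equation}
\item Set $u^+=\alpha v^++(1-\alpha)u$, and replace $(u,v)$ by $(u^+,v^+)$.
\end{enumerate}
\textbf{output:} $v_0,\dots,v_K$.
\end{algorithm}

\subsection{Convergence analysis}
\begin{theorem}[Depth of Basic PT-Catalyst]\label{thm:basic}
If $\kappa\ge\rho$, the output of Algorithm~\ref{alg:basic} satisfies
\begin{equation}\label{eq:main}
\max_{k\le K}\norm{v_k-x_k}^2\le\frac{2KR^2}{\alpha^2}\exp\Big(2\kappa T+3\alpha^2LT-\tfrac45\alpha N\Big).
\end{equation}
In particular, take $\kappa=\rho$ and $\alpha=\frac12\min\{1,\sqrt{H/(LT)}\}$. Then $\max_k\norm{v_k-x_k}\le\eps R$ as soon as
\[
N\ge7\max\big\{\sqrt{LTH},\,H\big\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:basic}. For $\eta=1/L$ we have $LT=K$. Since direct evaluation takes $K$ rounds, the depth of~\eqref{eq:rec} is $O(\min\{K,\sqrt{KH}\})$. The same bound holds for function values.

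\begin{coro}[No worse than gradient descent on any function]\label{cor:value}
Let $f_k=f$ for all $k$, and $\eta=1/L$. In $O(\min\{K,\sqrt{KH}\})$ rounds one can compute $\hat x$ with
\[
f(x_0)-f(\hat x)\ge(1-\eps)\big(f(x_0)-f(x_K)\big).
\]
\end{coro}
\begin{proof}
Let $D=f(x_0)-f(x_K)$, so that $\sum_{k<K}\norm{\nabla f(x_k)}^2\le2LD$. Then $R\le\sqrt{2KD/L}$ and $\norm{\nabla f(x_K)}\le2\norm{\nabla f(x_{K-1})}\le2\sqrt{2LD}$. Compute $x_K$ to relative accuracy $\eps'=\eps/(5\sqrt K)$, which at most triples $H$. Smoothness gives $f(\hat x)-f(x_K)\le4\eps'\sqrt K D+\eps'^2KD\le\eps D$.
\end{proof}

\begin{remark}[Hidden convexity]
Only the curvature on a ball around the run matters. Suppose that $\eta\le1/(3L)$ and that a bound $\bar R\ge R$ is known. Following~\cite{CDHS}, add $L(\norm{x-x_0}-\bar R)_+^2$ to each $f_k$. This leaves the trajectory unchanged. The penalty has curvature in $[0,2L]$, and its Hessian is at least $L$ where $\norm{x-x_0}\ge2\bar R$. Hence Theorem~\ref{thm:basic} holds with $3L$ in place of $L$, and with $\rho$ the weak convexity constant on the ball of radius $2\bar R$ about $x_0$.
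\end{remark}

\section{The PT-Catalyst algorithm}\label{sec:adapt}
The basic algorithm needs a bound on $\rho$ and uses $K$ processors. We now remove both requirements, for $\eta=1/L$. Let $h=\lceil\ln(3K/\eps)\rceil$ and suppose that $P\ge h$ processors are available.

\subsection{Adaptation to weak convexity}
A proposed piece of trajectory can be checked in a single round, by evaluating the residuals of~\eqref{eq:rec}. Algorithm~\ref{alg:adapt} uses this check to try longer and longer windows. It plays the role of the Auto-adapt procedure of~\cite{4wd}.

\begin{algorithm}[t]
\caption{PT-Catalyst}\label{alg:adapt}
\textbf{input:} $x_0$, tolerance $\eps$, number of processors $P\ge h$.\\
\textbf{initialization:} $k=0$, $\hat x_0=x_0$.\\
\textbf{repeat}
\begin{enumerate}
\item For levels $s=1,2,4,\dots$ with $s^2h\le P$:
\begin{enumerate}
\item Let $J$ consist of the $\min\{s^2h,K-k\}$ indices starting at $k$. Run Algorithm~\ref{alg:basic} on $(f_j)_{j\in J}$ from $\hat x_k$, with $\kappa=L/s^2$, $\alpha=1/(2s)$ and $N=30sh$.
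\item With $G_J=\max_{j\in J}\norm{\nabla f_j(\hat x_k)}$, test whether
$\norm{v_{j+1}-v_j+\eta\nabla f_j(v_j)}\le\eps\eta G_J$ for all $j\in J$.
\item Leave the loop if the test fails or if $K-1\in J$.
\end{enumerate}
\item Append to $\hat x$ the last output that passed the test, and advance $k$ to its end.
\end{enumerate}
\textbf{until} $k=K$.
\end{algorithm}

\subsection{Convergence analysis}
\begin{theorem}[Depth of PT-Catalyst]\label{thm:adapt}
Algorithm~\ref{alg:adapt} terminates after
\[
O\Big(K\sqrt{\rho/L}+K\sqrt{h/P}+\sqrt{Kh}+h\Big)
\]
rounds of at most $P$ queries. Its output satisfies $\hat x_{k+1}=\hat x_k-\eta(\nabla f_k(\hat x_k)+e_k)$ with $\norm{e_k}\le\eps G$ for all $k$, where $G=\max_{i,j}\norm{\nabla f_j(\hat x_i)}$.
\end{theorem}
The proof is in Appendix~\ref{app:adapt}. The guarantee is a backward error bound: the output is an exact run of the method with slightly perturbed gradients, as a sequential run in finite precision would be. In the convex case the steps are nonexpansive, so it also gives $\norm{\hat x_k-x_k}\le\eps TG$.

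\section{Lower bounds}\label{sec:lower}
Both lower bounds hold for plain gradient descent, that is, for $f_k=f$ and $\eta=1/L$. The algorithm may know $x_0$, $K$, $L$ and $\rho$. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Optimality of the depth]\label{thm:depth}
Let $\eps\le(4K+2)^{-8}$, $P\ge1$ and
\[
N+1\le\tfrac1{40}\min\{K,\sqrt{KH}\}.
\]
In some dimension $p=O(K(N+1)^2P)$, for every $(N,P)$-algorithm there is a coercive $f$ with curvature in $[-\rho,L]$ on which the output satisfies $\norm{\hat x-x_K}>\eps R$ with probability at least $0.9$.
\end{theorem}

One might hope to do better by giving up the trajectory and asking only for a comparable function value. Over long runs this does not help.

\begin{theorem}[Cost of keeping up with gradient descent]\label{thm:values}
There is a universal constant $C$ with the following property. Let $\rho>0$, $Q=L/\rho$ and $K_0=K-CQ\ln(2QK)$. Consider an $(N,P)$-algorithm that makes at most $W$ queries in total. Suppose that, in every dimension and for every lower bounded $f$ with curvature in $[-\rho,L]$, its output satisfies
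\[
f(x_0)-f(\hat x)\ge\tfrac1{100}\big(f(x_0)-f(x_K)\big)
\]
with probability at least $1/2$. Then
\[
W\ge K_0\qquad\text{and}\qquad N+1\ge\tfrac1{24}K_0\sqrt{\rho/L}.
\]
\end{theorem}

Together with Corollary~\ref{cor:value}, this determines the cost of matching gradient descent once $K$ exceeds a large multiple of $Q\ln(2Q)$. The optimal number of rounds is $\Theta(K\sqrt{\rho/L})$, and the optimal number of queries is $K-O(Q\ln(2QK))$. There is no conflict with the accelerated rates for stationarity, because the hard functions have stationary points of poor value that are easy to find.

\begin{remark}[Contractivity is not enough]
The gradient structure of~\eqref{eq:rec} is essential. In the notation of Appendix~\ref{app:chain}, the map $(z^j)\mapsto(\frac12z^j+\frac12U_jz^{j-1})$ is firmly nonexpansive. After $K$ steps, block $j=\lfloor K/2\rfloor$ has amplitude $2^{-K}\binom Kj\ge1/(K+1)$. The proof of Lemma~\ref{lem:hide} applies to this map, and shows that about $K/2$ rounds are needed to compute its $K$-th iterate accurately.
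\end{remark}

\begin{remark}[What remains open]
Our scheme trades total work for depth. It obtains a speed-up of order $s$ with $s^2h$ processors, whereas Theorem~\ref{thm:values} only forces about $s$ processors. We do not know the optimal number.
\end{remark}

\section{Applications to Existing Algorithms}\label{sec:app}

\paragraph{Stochastic and incremental gradient methods.}
Consider a finite sum whose terms have curvature in $[-\rho,L]$. Once the indices are drawn, stochastic gradient descent is an instance of~\eqref{eq:rec}. No independence is used, so reshuffled, cyclic and arbitrary fixed orders are covered too. For convex losses, a pass over $n$ examples with batch size one can thus be computed in $O(\sqrt{n\log(n/\eps)})$ rounds. The same holds for an epoch of SVRG, since the snapshot only adds a linear term to each $f_k$.

\paragraph{Proximal methods and projections.}
Let $\psi$ be closed, proper and $\rho$-weakly convex, with $\rho\le L/2$, and let $\eta=1/L$. Its Moreau envelope $\psi_\eta$ satisfies $\mathrm{prox}_{\eta\psi}(x)=x-\eta\nabla\psi_\eta(x)$. The function $\frac12\norm\cdot^2-\eta\psi_\eta$ is the conjugate of the $(1-\eta\rho)$-strongly convex function $\eta\psi+\frac12\norm\cdot^2$. Hence $\psi_\eta$ has curvature in $[-2\rho,L]$, and $K$ proximal gradient steps are $2K$ steps of~\eqref{eq:rec}. Our upper bounds therefore hold for composite problems, with each proximal evaluation counted as a query. In particular, a composition of $K$ projections onto arbitrary closed convex sets can be evaluated in $O(\sqrt{K\log(K/\eps)})$ rounds of projections.

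\paragraph{Langevin Monte Carlo.}
Let $\xi_k$ be independent standard Gaussian vectors. The choice $f_k(x)=f(x)-\sqrt{2/\eta}\,\ip{\xi_k,x}$ turns~\eqref{eq:rec} into the Langevin algorithm for $\pi\propto e^{-f}$. Suppose that $\pi$ satisfies a log-Sobolev inequality with constant $\sigma\le L$, normalized so that this holds when $f$ is $\sigma$-strongly convex. For $\eta\le\sigma/(4L^2)$, the law $\nu_k$ of $x_k$ satisfies~\cite{VW}
\begin{equation}\label{eq:VW}
\KL(\nu_k\|\pi)\le e^{-\sigma\eta k}\,\KL(\nu_0\|\pi)+8\eta pL^2/\sigma .
\end{equation}
Moreover $W_2^2(\nu,\pi)\le2\KL(\nu\|\pi)/\sigma$ for all $\nu$~\cite{OV}, and $\pi$ has total variance at most $p/\sigma$ by the Poincar\'e inequality.

\begin{coro}[Accelerated parallel sampling]
Let $f$ have curvature in $[-\rho,L]$, and let $\KL(\nu_0\|\pi)\le D$ with $D\ge1$. One can sample from a law within $W_2$-distance $\eps/\sqrt\sigma$ of $\pi$ in
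\[
O\bigg(\frac{\sqrt{L(\rho+\sigma)}}{\sigma}\,\Lambda\bigg)\ \text{ rounds},\qquad\Lambda=\ln\frac{2LpD}{\sigma\eps},
\]
with $O(pL^2\Lambda/(\sigma\eps)^2)$ processors.
\end{coro}
\begin{proof}
Take $\eta=\eps^2\sigma/(128pL^2)$ and $K=\lceil\ln(16D/\eps^2)/(\sigma\eta)\rceil$. By~\eqref{eq:VW}, $W_2(\nu_K,\pi)\le\eps/(2\sqrt\sigma)$. Also $\KL(\nu_k\|\pi)\le2D$ for all $k$, so $x_k$ is within $3\sqrt{pD/\sigma}$ of the mean of $\pi$ in root mean square. Thus $\E R^2\le36KpD/\sigma$. Apply Theorem~\ref{thm:basic} with accuracy $\eps/(12\sqrt{KpD})$ to each realization of $x_0$ and the noise. This gives $\E\norm{v_K-x_K}^2\le\eps^2/(4\sigma)$. Finally, $T=O(\Lambda/\sigma)$ and $H=O((1+\rho/\sigma)\Lambda)$.
\end{proof}
For strongly log-concave targets the depth is $O(\sqrt{L/\sigma}\,\Lambda)$, which has the form of Nesterov's bound for minimizing $f$. The Picard-based samplers of~\cite{ACV,ZS} have depth linear in $L/\sigma$, up to logarithms. They also give guarantees in KL divergence or total variation, which we do not.

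\appendix
\section{Theoretical analysis of the basic algorithm}\label{app:basic}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Set
\[
\ell=\frac{\eta(L+\kappa)}{1+\eta\kappa}\le1,\qquad\gamma=\ell\alpha^2=\alpha\lambda,\qquad\beta=\frac{1-\gamma}{(1+\eta\kappa)^2}.
\]
From now on, $u,v,y$ denote the differences between the arrays of the algorithm and the exact trajectory. Their entries of index $0$ vanish. Steps 1 and 3 take affine combinations, so their formulas are unchanged. Define
\[
F_k(e)=\frac\eta{1+\eta\kappa}\Big(f_k(x_k+e)-f_k(x_k)-\ip{\nabla f_k(x_k),e}+\frac\kappa2\norm e^2\Big).
\]
Each $F_k$ has curvature in $[0,\ell]$ and attains its minimum value $0$ at the origin. For arrays, write
\[
(a,b)=\sum_{k=0}^{K-1}\beta^k\ip{a_k,b_k},\quad|a|^2=(a,a),\quad F(e)=\sum_{k=0}^{K-1}\beta^kF_k(e_k),\quad(Se)_k=\frac{e_{k+1}}{1+\eta\kappa}.
\]
If $e_0=0$, shifting the index gives
\begin{equation}\label{eq:shift}
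|e|^2\le\beta(1+\eta\kappa)^2|Se|^2=(1-\gamma)|Se|^2 .
\end{equation}
Fix a round, and let $g_k=\nabla F_k(y_k)$ and $\delta=v^+-v$.

\emph{The sweep.} Subtract~\eqref{eq:rec} from~\eqref{eq:sweep} and divide by $1+\eta\kappa$ to get
\[
Sv^++\lambda S\delta=v^+-g .
\]
Take the inner product with $Sv^+$. On the left, use $2(S\delta,Sv^+)=|Sv^+|^2-|Sv|^2+|S\delta|^2$. By~\eqref{eq:shift}, the right side is at most
\[
\tfrac12|Sv^+|^2+\tfrac12|v^+-g|^2\le\big(1-\tfrac\gamma2\big)|Sv^+|^2-(g,v^+)+\tfrac12|g|^2 .
\]
Multiplying by $\alpha$ and recalling that $\alpha\lambda=\gamma$, we obtain
\begin{equation}\label{eq:energy}
\tfrac{\gamma(1+\alpha)}2|Sv^+|^2+\tfrac\gamma2|S\delta|^2+\alpha(g,v^+)-\tfrac\alpha2|g|^2\le\tfrac\gamma2|Sv|^2 .
\end{equation}

\emph{The extrapolation.} We have $u^+-y=\alpha\delta$ and
\[
\alpha v^+=(u^+-y)+\alpha y+(1-\alpha)(y-u).
\]
Apply Lemma~\ref{lem:smooth} to each $F_k$ at $y_k$, with $z=u_k^+$, $z=0$ and $z=u_k$, and sum with weights $\beta^k$:
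\begin{align*}
(g,u^+-y)&\ge F(u^+)-F(y)-\tfrac\gamma2|\delta|^2,\\
(g,y)&\ge F(y)+\tfrac1{2\ell}|g|^2,\\
(g,y-u)&\ge F(y)-F(u).
\end{align*}
Since $\ell\le1$ and $|\delta|\le|S\delta|$, it follows that
\[
\alpha(g,v^+)\ge F(u^+)-(1-\alpha)F(u)-\tfrac\gamma2|S\delta|^2+\tfrac\alpha2|g|^2 .
\]
Insert this into~\eqref{eq:energy}. The terms in $|g|^2$ and $|S\delta|^2$ cancel. Hence the potential $V=F(u)+\frac{\gamma(1+\alpha)}2|Sv|^2$ satisfies
\[
V^+\le(1-\alpha)F(u)+\tfrac\gamma2|Sv|^2\le\frac V{1+\alpha}.
\]

\emph{Conclusion.} All initial errors have norm at most $R$, so initially $V\le\frac\ell2(1+\alpha^2+\alpha^3)KR^2\le\ell KR^2$. At all times $V\ge\frac\gamma2\beta^K\max_k\norm{v_k}^2$. After $N$ rounds, therefore,
\[
\max_k\norm{v_k}^2\le\frac{2KR^2}{\alpha^2}\,\beta^{-K}(1+\alpha)^{-N}.
\]
As $\alpha\le\frac12$, we have $\ln(1+\alpha)\ge\frac45\alpha$ and $-\ln(1-\gamma)\le\frac43\gamma\le3\alpha^2\eta L$. This proves~\eqref{eq:main}.

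For the stated parameters, $\alpha^{-2}\le4K$, $3\alpha^2LT\le\frac34H$ and $\frac45\alpha N\ge\frac{14}5H$. The right side of~\eqref{eq:main} is then at most $8K^2R^2e^{2\rho T-2H}\le\eps^2R^2$.
\end{proof}

\section{Analysis of PT-Catalyst}\label{app:adapt}

\begin{lemma}[Admissible levels pass the test]\label{lem:pass}
If level $s$ is tried and $L/s^2\ge\rho$, then its test succeeds.
\end{lemma}
\begin{proof}
The window has $w\le\min\{s^2h,K\}$ steps, so $\rho\eta w\le\kappa\eta w\le h$. Each step is $(1+\eta\rho)$-Lipschitz and moves the point $\hat x_k$ by at most $\eta G_J$. The exact trajectory from $\hat x_k$ thus stays within $K\eta G_Je^h$ of it. A level $s>1$ is only tried if $(s/2)^2h<K$, so $s^2\le4K$ in all cases. By~\eqref{eq:main}, the squared error on the window is at most
\[
32K^2\,(K\eta G_Je^h)^2\,e^{2h+3h/4-12h}\le32K^4e^{-7h}\eta^2G_J^2\le\tfrac19\eps^2\eta^2G_J^2 .
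\]
Each step is $2$-Lipschitz, so each residual is at most three times this error in norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Level $1$ always passes, because $\rho\le L$. The algorithm therefore terminates, and the test gives the bound on $e_k$. The number $G_J$ is known after the first round of Algorithm~\ref{alg:basic}, and the test takes one more round. An outer iteration that accepts level $s$ has tried no level above $2s$, so it takes $O(sh)$ rounds.

Suppose this outer iteration is not the last. Then it advances by $s^2h$ steps, at a cost of $O(1/s)$ rounds per step. Level $2s$ was either excluded, so that $4s^2h>P$, or it failed, so that $L/(4s^2)<\rho$ by Lemma~\ref{lem:pass}. Hence $1/s\le2\sqrt{h/P}+2\sqrt{\rho/L}$. In the last outer iteration, either $s=1$ or $s^2h<4K$, and the cost is $O(h+\sqrt{Kh})$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
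Dividing $f$ by $L$, we assume that $L=\eta=1$ and $\rho\le1$. The hard functions are random. A failure probability proved for a random function holds for at least one of its realizations.

\subsection{Depth: proof of Theorem~\ref{thm:depth}}\label{app:chain}
We use a chain as in the classical lower bounds~\cite{nesterov}, with each link hidden by a random rotation. Conditioning on a partly revealed rotation is a standard device; see, e.g.,~\cite{Chewi}. Negative curvature sustains a Fisher--KPP front along the chain, as in the monotone recursions of~\cite{Wein}.

Write $z=(z^j)_{|j|\le K}$ with blocks $z^j\in\R^d$. Let the $U_j$ be independent Haar orthogonal matrices. Let $\phi$ be the Huber function on $\R^d$, which vanishes at $0$ and whose gradient is the projection onto the unit ball. Define
\begin{equation}\label{eq:chain}
\bar f(z)=\frac14\norm z^2-\frac{1+\rho}2\sum_{j=-K+1}^K\phi\Big(\frac{U_jz^{j-1}+z^j}2\Big).
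\end{equation}
The linear map $z\mapsto((U_jz^{j-1}+z^j)/2)_j$ has norm at most one, so $\bar f$ has curvature in $[-\rho/2,1/2]$. Since $0\le\phi\le\norm\cdot$, the function $\bar f$ is coercive and at least $-(2K+1)$.

Fix a unit vector $w_0$, and define $w_j$ for all $j$ by $w_j=U_jw_{j-1}$. Let $x_0$ have block $0$ equal to $w_0$ and all other blocks zero. Then $\bar f(x_0)-\inf\bar f\le2K+2$. For $k\le K$, gradient descent gives $x_k^j=c_k(j)w_j$, where $c_0$ is the indicator of $\{0\}$ and
\begin{equation}\label{eq:kpp}
c_{k+1}(j)=\frac{c_k(j)}2+\frac{1+\rho}4\sum_{i=j\pm1}\min\Big\{1,\frac{c_k(i)+c_k(j)}2\Big\}.
\end{equation}
This may be read on all of $\mathbb Z$, since $c_k$ is supported in $[-k,k]$. The recursion is order preserving and keeps $0\le c_k\le2$. With $\Lambda=\ln(4K+2)$, we have $R\le2\sqrt{2K+1}\le e^\Lambda$.

\begin{lemma}[Speed of the front]\label{lem:front}
Let $j\ge0$ be an integer.
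\begin{enumerate}
\item If $j\le K/2$, then $c_K(j)\ge e^{-\Lambda-4j^2/K}$.
\item If $j\le K\sqrt\rho/24$, then $c_K(j)\ge e^{-6\Lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q_m$ be the law after $m$ steps of the walk that moves by $\pm1$ with probability $1/8$ each. Equivalently, each step is active with probability $1/2$, and an active step moves by $\pm1$ with probability $1/4$ each. Given $b\ge\max\{1,|i|\}$ active steps, the walk is at $i$ with probability
\[
4^{-b}\binom{2b}{b+i}\ge\frac{e^{-2i^2/b}}{2b+1}.
\]
This is the entropy bound for binomial coefficients, combined with $\KL\le\chi^2$. At least $m/2$ steps are active with probability at least $1/2$. Hence
\begin{equation}\label{eq:walk}
q_m(i)\ge e^{-\Lambda-4i^2/m}\qquad(1\le m\le K,\ |i|\le m/2).
\end{equation}
For $\rho=0$ we have $c_k=q_k$, and $c_k$ increases with $\rho$. This proves the first claim. It also proves the second when $\rho K\le8\Lambda$.

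Otherwise, let $m=\lceil8\Lambda/\rho\rceil\le K$ and $a=e^{-5\Lambda}$. Start~\eqref{eq:kpp} from the value $a$ at a single site. The maximum grows by at most a factor $1+\rho/2$ per step, so it stays below $1$ for $m$ steps. During this time the recursion is linear, with coefficients at least $1+\rho/3\ge e^{\rho/4}$ times those of the walk. By order preservation and~\eqref{eq:walk}, $c_k(l)\ge a$ implies
\[
c_{k+m}(l+i)\ge a\,e^{\rho m/4-\Lambda-4i^2/m}\ge a\qquad\text{for }0\le i\le m\sqrt\rho/6 .
\]
Since $\lfloor m\sqrt\rho/6\rfloor\ge m\sqrt\rho/12$ and $\lfloor K/m\rfloor\ge K/(2m)$, repeating this $\lfloor K/m\rfloor$ times reaches every $j\le K\sqrt\rho/24$. The remaining steps lose at most a factor $e^{-\Lambda}$, by~\eqref{eq:walk} with $i=0$.
\end{proof}

\begin{lemma}[One link per round]\label{lem:hide}
Let $N+1\le K$ and $d=100(N+1)^2P$. Run any $(N,P)$-algorithm on~\eqref{eq:chain}. With probability at least $0.95$, its output and all its queries are at distance at least $c_K(N+1)/2$ from $x_K$.
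\end{lemma}
\begin{proof}
For each query $z$, reveal $U_jz^{j-1}$ and $U_j^\top z^j$ for all $j$. These vectors determine $\bar f(z)$ and $\nabla\bar f(z)$. In round $n$, reveal also $w_n=U_nw_{n-1}$. Let $\mathcal F_n$ consist of the seed and everything revealed in the first $n$ rounds.

Each disclosure applies one matrix, or its transpose, to a vector that is already known. By invariance of Haar measure and induction, the matrices remain independent given $\mathcal F_n$. Each is uniform among the orthogonal maps consistent with its own disclosures.

For $0\le n\le N$, let $A_n$ be the span of the vectors $z^n$ and $U_{n+1}^\top z^{n+1}$, over all queries $z$ of the first $n$ rounds. This is the subspace on which $U_{n+1}$ is known given $\mathcal F_n$. Let $A_{N+1}$ be the span of the blocks of index $N+1$ of all queries and of the output. Each of these subspaces has dimension at most $M=2(N+1)P$. Write $\Pi_n$ for the projection onto $A_n$.

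Condition on $\mathcal F_n$ and, if $n<N$, on $U_{n+2}$. This fixes $A_{n+1}$ and gives no further information on $U_{n+1}$. We have $w_{n+1}=U_{n+1}\Pi_nw_n+\zeta$, where the first term is known. The vector $\zeta$ is uniform on a centered sphere of radius at most $1$ in a subspace of dimension at least $d-M$. Therefore
\[
\E\norm{\Pi_{n+1}w_{n+1}}^2\le\E\norm{\Pi_nw_n}^2+\frac M{d-M}.
\]
Since $A_0=\{0\}$, we get $\E\norm{\Pi_{N+1}w_{N+1}}^2\le1/49$. By Markov's inequality, $\norm{\Pi_{N+1}w_{N+1}}^2\le3/4$ with probability at least $0.95$. On this event, $x_K^{N+1}$ is at distance at least $c_K(N+1)/2$ from $A_{N+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Let $j=N+1$, and recall that $\eps\le e^{-8\Lambda}$. If $\rho K\ge H/2$, then $j\le K\sqrt\rho/24$, so $c_K(j)\ge e^{-6\Lambda}$. Otherwise $H\le\frac94\ln(1/\eps)$, so $4j^2/K\le\frac12\ln(1/\eps)$ and $c_K(j)\ge\sqrt\eps\,e^{-\Lambda}$. In both cases $c_K(j)/2>\eps e^\Lambda\ge\eps R$, and Lemma~\ref{lem:hide} finishes the proof.
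\end{proof}

\subsection{Function values: proof of Theorem~\ref{thm:values}}
Assume now that $\rho>0$, and let $Q=1/\rho$. The first lemma hides one bit at each step of the trajectory, using the bump technique of information-based complexity~\cite{TWW}.

\begin{lemma}[One query per step]\label{lem:bits}
For each $m\ge6$ there is a random function $\bar f$, with curvature in $[-\rho/2,1/2]$ and $\bar f(0)-\inf\bar f\le m+2$, that has the following property for $x_0=0$. For any algorithm making $W\le m-6$ queries, with probability at least $0.95$, the output and all queries are at distance at least $\rho/50$ from $x_m$.
\end{lemma}
\begin{proof}
Let $a=\rho/50$, and let $s_0,\dots,s_{m-1}$ be independent uniform signs. Let $b(t)=\cos^2(\pi t)$ for $|t|\le\frac12$, and $b(t)=0$ elsewhere. Define $g$ by $g(0)=0$ and $g'(t)=\min\{0,-1+\frac12(t-m)_+\}$. On $\R\times\R^m$, set
\[
\bar f(t,y)=g(t)-a\sum_{k=0}^{m-1}s_k\,b(t-k)\sin y_k .
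\]
The bumps and $g''$ are nonzero on disjoint intervals of $t$. The Hessian of $b(t)\sin y$ has norm at most $2\pi^2+\pi<23$ almost everywhere. This gives the curvature bounds, and $\inf g=-m-1$ gives the bound on the gap.

Step $k<m$ of gradient descent moves $t$ from $k$ to $k+1$ and $y_k$ from $0$ to $as_k$. Thus $x_m=(m,as)$. A point at distance less than $a$ from $x_m$ must have the sign pattern $s$ in its $y$-part.

Each answer depends on at most one sign, whose index is determined by the query. Before the $i$-th query, at least $m-i+1$ signs are therefore still independent and uniform. Counting the output as query $W+1$, the probability of ever producing the pattern $s$ is at most $\sum_{i\le W+1}2^{i-1-m}\le2^{-5}$.
\end{proof}

The second lemma rewards gradient descent for passing through $x_m$. Near that point it receives a small push in a hidden direction, which negative curvature then amplifies.

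\begin{lemma}[From iterates to values]\label{lem:lock}
Let $\bar f$ have curvature in $[-\rho/2,1/2]$, gradient descent iterates $x_k$, and $\bar f(x_0)-\inf\bar f\le\Delta$. Fix $m\ge1$, $r>0$ and a unit vector $u\in\R^{d'}$. There is a lower bounded function $f(x,v)$, with curvature in $[-\rho,1]$ and $f(x_0,0)=\bar f(x_0)$, such that:
\begin{enumerate}
\item If $\norm{x-x_m}\ge r$ and $\ip{u,v}\le\norm v/2$, then $f(x,v)=\bar f(x)$ and $\nabla f(x,v)=(\nabla\bar f(x),0)$.
\item Gradient descent from $(x_0,0)$ decreases $f$ by more than $100\Delta$ within $m+C'Q\ln(2+Q^2m\sqrt\Delta/r)$ steps, for a universal constant $C'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\delta=r/(m+2)$, $\mu=\rho/20$ and $A=\mu\delta+60\sqrt\Delta/\mu$. The $m$ numbers $\norm{x_k-x_m}$ with $k<m$ miss one of the intervals $(i\delta,(i+1)\delta)$ with $1\le i\le m+1$. Fix such an $i$. With $t=\norm{x-x_m}/\delta-i$, let $b(x)$ equal $1$ for $t\le0$, equal $\cos^2(\pi t/2)$ for $0\le t\le1$, and vanish for $t\ge1$. Define $\chi$ by $\chi(0)=0$ and $\chi'(s)=\max\{0,\min\{s,4A-s\}\}$. Set
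\[
f(x,v)=\bar f(x)-\mu\,\delta^2b(x)\tanh\big(\ip{u,v}/\delta\big)-\mu\,\chi\big(\ip{u,v}-\tfrac12\norm v\big).
\]
Both new terms are bounded and continuously differentiable. We have $\norm{\nabla b}\le2/\delta$ and $\norm{\nabla^2b}\le5/\delta^2$ almost everywhere, so the first has a $7\mu$-Lipschitz gradient. For the second, $|\chi''|\le1$ and $\chi'(\ip{u,v}-\norm v/2)\le\norm v/2$, so its gradient is $(\frac94+\frac14)\mu$-Lipschitz. Since $10\mu=\rho/2$, the curvature of $f$ lies in $[-\rho,1]$. The first claim is immediate from the definition.

While $v=0$, the $x$-part of gradient descent follows the iterates $x_k$. At the first $k\le m$ with $b(x_k)\ne0$ we have $b(x_k)=1$, by the choice of $i$. The next step sets $v=\mu\delta u$. From then on $v=\tau u$, where
\[
\tau^+=\tau+\mu\delta\,b(x)\cosh^{-2}(\tau/\delta)+\tfrac\mu2\chi'(\tau/2).
\]
Whatever $x$ is, $(1+\mu/4)\tau\le\tau^+\le3\tau$ for $\mu\delta\le\tau\le4A$. Hence $\tau$ enters $[A,3A]$ within $\lceil\ln(A/(\mu\delta))/\ln(1+\mu/4)\rceil$ further steps. There $\norm{\nabla f}\ge\mu A/4$, so the next step decreases $f$ by at least $\mu^2A^2/32>100\Delta$. No step increases $f$, and the second claim follows.
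\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
We may assume that $K_0>0$. Let $m=\lceil K_0\rceil+6$, which is at most $K$ when $C$ is large. Suppose that one of the two conclusions fails.

If $W<K_0$, take $\bar f$ from Lemma~\ref{lem:bits}, with $r=\rho/50$. Otherwise $N+1<K_0\sqrt\rho/24$. Then take the chain~\eqref{eq:chain} with horizon $m$, and $r=\frac12(4m+2)^{-6}$; Lemmas~\ref{lem:front} and~\ref{lem:hide} apply. In both cases we may take $\Delta=2m+2$. Build $f$ by Lemma~\ref{lem:lock}, with $u$ uniform on the sphere and independent of $\bar f$. For a large enough universal $C$, the number of steps in that lemma is at most $K$. So $K$ gradient steps decrease $f$ by more than $100\Delta$.

Now run the algorithm on the function $(x,v)\mapsto\bar f(x)$. With probability at least $0.95$, all its queries and its output satisfy $\norm{x-x_m}\ge r$. This run is independent of $u$, and $\Pr(\ip{u,v}>\norm v/2)\le e^{-d'/8}$ for each fixed $v$. Take $d'\ge8\ln(20(W+1))$. With probability at least $0.9$, the first claim of Lemma~\ref{lem:lock} then applies to every query and to the output.

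On this event the run on $f$ is identical, and its output has value at least $\inf\bar f$. The algorithm thus decreases $f$ by at most $\Delta$ with probability at least $0.9$, which contradicts the hypothesis.
\end{proof}

\end{document}
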